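\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Ergodicity for the\\ Generalized Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The generalized bouncy particle sampler (GBPS) replaces the refreshment of the velocity by random bounces. Wu and Robert showed, under a geometric assumption on the target, that its position and direction have a unique invariant distribution. We give a short proof for every positive, continuously differentiable target density, without that assumption. The proof follows only the points where bounces occur, and connects them along straight lines. A supplementary argument extends uniqueness to the full velocity when the dimension is at least two and the gradient is locally Lipschitz.
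\end{abstract}

\section{Introduction}

Piecewise deterministic Markov processes (PDMP, \cite{davis}) provide Markov chain Monte Carlo algorithms that are irreversible and never reject a move. Their invariant distribution is easy to prescribe. Its uniqueness is harder to establish, because the particle may turn only while it moves towards lower density. The bouncy particle sampler (BPS, \cite{peters}, \cite{bouchard}) can be reducible unless its velocity is refreshed, and the ergodicity of the zig-zag process rests on a delicate construction of trajectories \cite{zigzag}.

Randomized bounces are an alternative to refreshment. They are used in forward event-chain Monte Carlo \cite{michel} and in the generalized bouncy particle sampler (GBPS) of Wu and Robert \cite{wu}. Theorem 2 of \cite{wu} states that, under a geometric assumption, the position and direction of GBPS have a unique invariant distribution. Its proof, the only one we know of, steers the particle into an arbitrary open set of positions and directions through five geometric cases, and then appeals to general ergodic theory. Whether the assumption is needed is left open there.

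In this article, we prove the theorem without the assumption and without the case analysis. Two points can be consecutive bounce points exactly when each lies on the downhill side of the other. On almost every line, this relation joins all non-critical points in at most three steps. Hence the bounce points can reach every set of positive volume on which the gradient does not vanish, and uniqueness follows. The direction never has to be steered.

Several ingredients are borrowed. The chain of event points is a standard tool for PDMP \cite{davis}. Our relation between bounce points is an analogue of mutual visibility in stochastic billiards \cite{comets}, and its symmetry corresponds to the time reversal of trajectories noted in \cite{zigzag}. As in \cite{bouchard} and \cite{wu}, we conclude by excluding two mutually singular invariant distributions. We obtain these from the Jordan decomposition, a classical device (see \cite{attali} for a recent account).

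The plan is as follows. Section 2 fixes the notation for PDMP. Section 3 describes GBPS, proves invariance and states the uniqueness results, and Section 4 concludes. The Appendix proves the theorem of Wu and Robert in Section 5.1, and the extension to the full velocity in Section 5.2.

\section{Piecewise Deterministic Markov Process}

Throughout, the target $\pi=e^{-U}$ is a probability density on $\R^d$ and $U$ is continuously differentiable. This is the regularity used implicitly in \cite{wu}. The state is $z=(x,v)\in E=\R^d\times(\R^d\setminus\{0\})$; zero velocity is excluded, since such a particle has no direction and never moves. The processes we consider have three components.
\begin{enumerate}
\item \textbf{The deterministic dynamic}: $dx_t/dt=v_t$ and $dv_t/dt=0$.
\item \textbf{The event occurrence}: the rate is $\lambda(x,v)=\max\{0,\langle v,\nabla U(x)\rangle\}$.
\item \textbf{The transition dynamic}: a kernel $Q$ changes $v$ and keeps $x$.
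\end{enumerate}
In BPS, $Q$ reverses the component of $v$ along $\nabla U(x)$ and keeps the rest.

Define the kernels $J=\lambda Q$ and
\[
F_tf(x,v)=\exp\Big(-\int_0^t\lambda(x+sv,v)\,ds\Big)f(x+tv,v).
\]
Let $P_t^{(k)}$ give the law of $z_t$ restricted to paths with at most $k$ events in $[0,t]$. Splitting a path at its last event, we have
\begin{equation}\label{eq:last}
P^{(0)}_t=F_t,\qquad P_t^{(k+1)}=F_t+\int_0^tP^{(k)}_{t-s}JF_s\,ds .
\end{equation}
The transition kernel $P_t$ is the increasing limit of $P_t^{(k)}$. Thus the process is killed if its events accumulate at a finite time $\zeta$, and we need no hypothesis of non-explosion. An \emph{invariant distribution} of a family of kernels is a probability measure preserved by each of them.

\section{Generalized Bouncy Particle Sampler}

At an event, GBPS replaces $v$ by $-v_1+\xi$. Here $v_1$ is the projection of $v$ on $\nabla U(x)$, and $\xi$ is an independent standard normal vector in $\nabla U(x)^\perp$. Let $\psi_d$ be the standard normal density on $\R^d$.

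The first statement is Theorem 1 of \cite{wu}, where it is checked on the generator. Passing from the generator to the semigroup takes some care \cite{durmus}, so we use instead the classical induction on the number of jumps.

\begin{theorem}\label{thm:inv}
The distribution $\mu=\pi(x)dx\otimes\psi_d(v)dv$ is invariant for GBPS.
\end{theorem}

\begin{proof}
Put $\lambda^-(x,v)=\lambda(x,-v)$. Under $\psi_d$, the component $v_1$ is symmetric and independent of $v-v_1$, which has the law of $\xi$. As $\lambda$ depends on $v$ only through $v_1$, this gives $\mu J=\lambda^-\mu$. For $g\ge0$, the measure $(g\mu)F_s$ has density $g(x-sv,v)\,m_s(x,v)$, where
\[
m_s(x,v)=\psi_d(v)\exp\Big(-U(x-sv)-\int_0^s\lambda(x-uv,v)\,du\Big).
\]
Since $\langle v,\nabla U\rangle=\lambda-\lambda^-$, we have $\partial_sm_s=-\lambda^-(x-sv,v)\,m_s$. Integrating over $[0,t]$,
\[
\mu=\mu F_t+\int_0^t\mu JF_s\,ds .
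\]
Induction in \eqref{eq:last} now gives $\mu P_t^{(k)}\le\mu$ for all $k$ and $t$, so $\mu P_t\le\mu$.

It remains to see that no mass is lost. Starting from $\mu$, the expected distance travelled before $t\wedge\zeta$ is at most $t\int\|v\|\,d\mu<\infty$. The expected number of events before $t\wedge\zeta$ in a ball $B$ is at most $t\int_{x\in B}\lambda\,d\mu<\infty$. So, almost surely, the path up to $t\wedge\zeta$ stays in some ball and has finitely many events. Hence $\zeta>t$, and $\mu P_t=\mu$.
\end{proof}

Write $S(v)=v/\|v\|$. The uniqueness theorem of \cite{wu} concerns the induced process $z'_t=(x_t,S(v_t))$ on $\R^d\times S_{d-1}$, which is treated there as a Markov chain. Since $z'_t$ does not record the speed, its transition kernels need a convention. We let $P'_t((x,e),\cdot)$ be the law of $z'_t$ when $z_0=(x,Re)$, where $R$ is distributed as the norm of a standard normal vector. These are the transition probabilities of $z'_t$ when GBPS is started from $\mu$. Other conventions, such as $R=1$, are covered below too.

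The theorem is proved in \cite{wu} under the following hypothesis, which we do \emph{not} make.

\medskip
\noindent\textbf{Assumption 1 of \cite{wu}}: Given $y\in\R^d$, every ray $\{x+tv:t>0\}$ contains a point $p$ with $\langle v,\nabla U(p)\rangle\,\langle y-p,\nabla U(p)\rangle<0$.

\begin{theorem}\label{thm:main}
The unique invariant distribution of the induced kernels $(P'_t)_{t\ge0}$ is $\pi\times\mathcal U(S_{d-1})$. If $R$ is given any other law on $(0,\infty)$, possibly depending on $(x,e)$, there is still at most one invariant distribution.
\end{theorem}

One may ask for more than \cite{wu} states, namely uniqueness for $z_t$ itself, speed included.

\begin{theorem}\label{thm:full}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Among distributions with a density, only $\mu$ is invariant for $(P_t)_{t\ge0}$.
\item[(ii)] If $\nabla U$ is locally Lipschitz, then $\mu$ is the only invariant distribution of $(P_t)_{t\ge0}$ on $E$.
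\end{enumerate}
\end{theorem}

Both theorems are proved in the Appendix. When $d=1$ the speed is conserved, so $z_t$ has many invariant distributions, but they all project onto $\pi\times\mathcal U(S_0)$. Indeed, condition on the speed $r$. Then $\pi\times\mathcal U(S_0)$ is invariant by the proof of Theorem \ref{thm:inv}, with $\psi_1$ replaced by the uniform law on $\{-r,r\}$, and it is unique by Theorem \ref{thm:main} with $R=r$.

\section{Conclusion}

Uniqueness for the position and direction of GBPS comes from the integrability of $\pi$, which makes almost every line run uphill in both directions. No geometric assumption is needed, and this answers the question raised in \cite{wu}.

For $d\ge2$, Theorem \ref{thm:full}(i) shows that $\mu$ is an extremal invariant distribution, hence ergodic. Time averages of integrable functions therefore converge to their $\mu$-means from almost every initial state. The word ``almost'' cannot be dropped, since $\nabla U$ may vanish along a whole line (\cite{zigzag}, Example 3). We do not know whether the Lipschitz condition in Theorem \ref{thm:full}(ii) can be removed. It is used nowhere else.

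\section{Appendix}

We use the following notation:
\[
\Omega=\{x:\nabla U(x)\ne0\},\qquad \ell(x,y)=\langle x-y,\nabla U(x)\rangle ,
\]
\[
x\sim y\quad\Longleftrightarrow\quad \ell(x,y)>0\ \text{ and }\ \ell(y,x)>0 .
\]
The set $\Omega$ is open, and it is nonempty because $U$ is not constant. The relation $\sim$ is symmetric and open. If $x\sim y$ we call $x$ and $y$ \emph{neighbours}. A \emph{walk} is a sequence $x_0\sim x_1\sim\dots\sim x_k$ with $k\ge1$.

Let $X_k\in\Omega$ be the position of the $k$th event, and $A_k>0$ the value of the rate $\lambda$ just before it. Given the past and $(X_k,A_k)=(x,a)$, the new velocity has a positive density, determined by $(x,a)$, on the hyperplane
\[
H=\{v:\langle v,\nabla U(x)\rangle=-a\}
\]
(a single point if $d=1$). So $(X_k,A_k)$ is a Markov chain, stopped if no further event occurs. The motion from one event up to the next, or forever if there is none, is called a \emph{flight}.

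\subsection{Position and Direction}

\begin{lemma}\label{lem:flight}
Consider the flight from $(x,a)$.
\begin{enumerate}
\item[(i)] The position $y$ of the next event has a sub-probability density that is positive exactly on $\{y:y\sim x\}$. The rate at that event is $a\,\ell(y,x)/\ell(x,y)$.
\item[(ii)] For a Borel set $W\subset\R^d\times S_{d-1}$, whether $z'_t$ spends positive expected time in $W$ during the flight does not depend on $a$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:walk}
Any two points of $\Omega$ are joined by a walk. Consequently, from any $(x,a)$, the sequence $(X_k)$ visits each Borel set $N\subset\Omega$ of positive volume with positive probability.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flight}]
The map $(v,t)\mapsto y=x+tv$ is a diffeomorphism from $H\times(0,\infty)$ onto the half-space $\{y:\ell(x,y)>0\}$, with inverse
\[
t=\ell(x,y)/a,\qquad v=(y-x)/t .
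\]
Multiply the density of $v$, the probability of no event during time $t$, and the Jacobian of this inverse. The result is a positive function $h(y)$ on the half-space. The next event has density $h(y)\lambda(y,v)$, and $\lambda(y,v)=\max\{0,\ell(y,x)\}/t$. This proves (i). The expected time in $W$ is
\[
\int_{\ell(x,y)>0}h(y)\,\mathbf 1_W\big(y,S(y-x)\big)\,dy ,
\]
in which only the positive factor $h$ depends on $a$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Call a line \emph{good} if $U$ is unbounded above in both directions along it. Integrating $\pi$ in polar coordinates shows that almost every line through any given point is good.

Identify a good line with $\R$, and let $u$ be the restriction of $U$ to it. For points $s<t$ of the line,
\[
s\sim t\quad\Longleftrightarrow\quad u'(s)<0<u'(t).
\]
Take two points of the line, possibly equal, at which $u'\neq0$. As the line is good, there are $\alpha$ to the left of both and $\beta$ to the right of both with $u'(\alpha)<0<u'(\beta)$. Then $\alpha\sim\beta$, and each of the two points is a neighbour of $\alpha$ or of $\beta$. So they are joined by a walk.

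In particular, every $x\in\Omega$ has a neighbour: use a good line through $x$ that is not orthogonal to $\nabla U(x)$. All points near $x$ share this neighbour. To join $x,y\in\Omega$, we may therefore move them slightly. First move $x$ so that $\ell(y,x)\ne0$. Then move $y$ so that, in addition, $\ell(x,y)\ne0$ and the line through $x$ and $y$ is good. The previous paragraph now joins them.

For the last assertion, choose $y\in N$ such that every ball around $y$ meets $N$ in positive volume, and a walk of some length $k$ from $x$ to $y$. The walks of length $k$ from $x$ form an open subset of $(\R^d)^k$, so those ending in $N$ have positive volume. By Lemma \ref{lem:flight}(i), the joint density of the next $k$ event positions is positive on them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $(x,e)$ has law $\pi\times\mathcal U(S_{d-1})$, then $(x,Re)$ has law $\mu$. So invariance follows from Theorem \ref{thm:inv}. The rest of the proof does not use the law of $R$.

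Suppose that $\sigma\neq0$ is the difference of two invariant distributions, with Jordan decomposition $\sigma^+-\sigma^-$. From $\sigma=\sigma P'_t\le\sigma^+P'_t$ we get $\sigma^+\le\sigma^+P'_t$. Equality holds because $P'_t$ does not increase mass, and the same is true for $\sigma^-$. After normalization, we have invariant distributions $\rho_1,\rho_2$ and a Borel partition $W_1,W_2$ of the state space with $\rho_i(W_i)=0$.

Let $N_i$ be the set of $x\in\Omega$ whose flight spends positive expected time in $W_i$. It is well defined by Lemma \ref{lem:flight}(ii). Since $N_1\cup N_2=\Omega$, one of these sets, say $N_1$, has positive volume.

Start from $\rho_1$. An event occurs with positive probability, for otherwise $\|x_t\|\to\infty$ almost surely, while the law of $x_t$ is constant. By Lemma \ref{lem:walk}, an event occurs in $N_1$ with positive probability. So $z'_t$ spends positive expected time in $W_1$. But this expected time is
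\[
\int_0^\infty\rho_1P'_t(W_1)\,dt=\int_0^\infty\rho_1(W_1)\,dt=0,
\]
a contradiction.
\end{proof}

\subsection{Extension to the Full Velocity}

To control the speed, we find walks of length four that multiply the rate by an arbitrary factor. They use a bounce that is almost tangent to a level set of $U$.

\begin{proof}[Proof of Theorem \ref{thm:full}]
\textbf{Step 1}: \emph{there are $p,q\in\Omega$ with $\ell(q,p)=0<\ell(p,q)$.}
Take a closed ball $K\subset\Omega$ and $y_1,y_2\in K$ with $\ell(y_1,y_2)\ne0$. The affine functions $\ell(y_1,\cdot)$ and $\ell(y_2,\cdot)$ vanish on different hyperplanes. As $d\ge2$, they have opposite signs on a set of infinite volume. Since $\pi$ is integrable, this set contains a point $w$ with $U(w)>\max_KU$. The intermediate value theorem gives $q\in[y_1,y_2]$ with $\ell(q,w)=0$. The mean value theorem gives $p$ strictly between $q$ and $w$ with $\langle w-q,\nabla U(p)\rangle>0$. These points are as required.

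\medskip
\noindent\textbf{Step 2}: \emph{the walks.}
Choose open balls $O$ around a neighbour of $p$, $B$ around $p$, and $C$ around $q$, such that $x\sim b$ and $\ell(b,c)>0$ for all $(x,b,c)\in O\times B\times C$. Shrink $C$ so that $\ell(c,\cdot)$ takes both signs on $B$ for every $c\in C$. Put $D_c=\{b\in B:\ell(c,b)>0\}$, an open convex set.

For $x,y\in O$, $c\in C$ and $b,b'\in D_c$, we have the walk $x\sim b\sim c\sim b'\sim y$. By Lemma \ref{lem:flight}(i), it multiplies the rate by
\[
G(b,b')=\frac{\ell(c,b)}{\ell(c,b')}\cdot
\frac{\ell(b,x)\,\ell(b',c)\,\ell(y,b')}{\ell(x,b)\,\ell(b,c)\,\ell(b',y)} .
\]
The second fraction is positive and continuous on $B^2$. Letting $b$ or $b'$ tend to a zero of $\ell(c,\cdot)$ in $B$, we see that for any fixed $x,y,c$, the continuous function $G$ maps $D_c^2$ onto $(0,\infty)$.

\medskip
\noindent\textbf{Step 3}: \emph{a consequence of non-uniqueness.}
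Suppose that (i) or (ii) fails. As in the proof of Theorem \ref{thm:main}, there are invariant distributions $\nu_1,\nu_2$ and a partition $W_1,W_2$ of $E$ with $\nu_i(W_i)=0$. In case (i), the $\nu_i$ have densities. Let $N_i$ now be the set of pairs $(x,a)$ whose flight spends positive expected time in $W_i$. One of them, say $N_1$, meets $O\times(0,\infty)$ in positive volume. So $M_y=\{a:(y,a)\in N_1\}$ has positive length for all $y$ in a set $Y\subset O$ of positive volume.

Start from $\nu_1$. As before, $(X_k,A_k)$ almost surely avoids $N_1$, while $(X_k)$ visits $O$ with positive probability. The chain therefore visits, with positive probability, the set $Z$ of states in $O\times(0,\infty)$ from which $N_1$ is almost surely avoided. By Lemma \ref{lem:flight}(i) and Step 2, every $(x,a)\in Z$ satisfies
\begin{equation}\label{eq:avoid}
a\,G(b,b')\notin M_y\quad\text{for almost all }y\in Y,\ c\in C,\ (b,b')\in D_c^2 .
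\end{equation}

\medskip
\noindent\textbf{Step 4}: \emph{proof of (i).}
The expected number of visits of $(X_k,A_k)$ to a set $N$ up to time $t$ is $t\int\lambda\,\mathbf 1_N(x,\lambda)\,d\nu_1$. This vanishes when $N$ is null, because $\nu_1$ has a density. So $Z$ has positive volume, and some section $Z_x=\{a:(x,a)\in Z\}$ has positive length. By \eqref{eq:avoid} and Fubini's theorem, there are $y\in Y$ and $c\in C$ such that $(G(b,b')Z_x)\cap M_y$ is null for almost all $(b,b')\in D_c^2$.

On the other hand, $(gZ_x)\cap M_y$ has positive length for all $g$ in some open interval $I\subset(0,\infty)$. This is Steinhaus's argument: on the logarithmic scale, the convolution of the indicators of two sets of finite positive measure is continuous and not identically zero. By Step 2, $G^{-1}(I)$ is open and nonempty, a contradiction.

\medskip
\noindent\textbf{Step 5}: \emph{proof of (ii).}
Fix $(x,a)\in Z$. By \eqref{eq:avoid}, there are $y\in Y$ and $c\in C$ such that $T=(aG)^{-1}(M_y)$ is a null subset of $D_c^2$. By Fubini's theorem, for almost every pair of points of $D_c^2$, the segment $L$ between them meets $T$ in zero length. Since $G$ is Lipschitz on $L$, the set
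\[
M_y\cap aG(L)=aG(T\cap L)
\]
is null. By Step 2, such an $L$ can be chosen so that $aG(L)$ contains any given compact subinterval of $(0,\infty)$. Hence $M_y$ is null, which contradicts $y\in Y$.
\end{proof}

\end{document}
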